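\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}

\title{Risk-averse long-term investment in illiquid markets\\ when prices have memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a discrete-time market where a trade of size $\phi$ incurs the cost $\lambda|\phi|^{\alpha}$, $\alpha>1$. Price increments form a nondeterministic, centred stationary Gaussian sequence whose spectral density obeys power bounds with Hurst index $H\neq 1/2$. Maximal expected wealth then grows like $T^{\beta}$, where $\beta=1+H\alpha/(\alpha-1)$. We determine what risk aversion does to this rate. If relative risk aversion is bounded away from zero and infinity at large wealth, and losses are penalized at most polynomially, then the optimal certainty equivalent has the exact order $T^{\beta}/(\log T)^{\nu}$, where $\nu=H\alpha/(2(\alpha-1+H))$. For exponential utility the growth is linear. In that case, when $\alpha=2$, we obtain the optimal strategy and the growth rate in closed form.
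\end{abstract}

\section{Introduction}

Memory in prices can be turned into profit, and market frictions decide how much. Fractional Brownian motion (FBM) with Hurst parameter $H\neq1/2$ allows arbitrage in a frictionless market \cite{rogers}. Under superlinear trading costs, on the other hand, utility maximization is a well-posed problem \cite{gr}. When the cost is the power $\alpha$ of the trading speed, Guasoni, Nika and R\'asonyi \cite{gnr} showed that maximal expected wealth grows like $T^{\beta}$ with the horizon $T$, where $\beta=1+H\alpha/(\alpha-1)$. Nagy and R\'asonyi \cite{nr} obtained the same rate for a general class of Gaussian prices with negative memory.

Both papers concern a risk-neutral investor, and their strategies are risky. The Sharpe ratios found in \cite{gnr} stay bounded however long the horizon is. This leaves a basic question: how much of the rate $T^{\beta}$ is available to an investor who dislikes risk?

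Growth rates of certainty equivalents are known in several frictionless models, see \cite{young,hr} for mean-reverting diffusions and \cite{dfbm} for discretely traded FBM. Under linear price impact ($\alpha=2$), the risk-neutral problem has an explicit solution for general prices \cite{bsv,dg}. Exponential utility has been treated for independent increments \cite{sst}, for a Brownian price observed in advance \cite{bdr} and for the Ornstein--Uhlenbeck process \cite{dou}. For FBM, the recent paper \cite{gpv} points out the lack of closed-form solutions under risk aversion and proceeds numerically. We know of no earlier result giving the optimal growth rate when risk aversion, price impact and fractional memory are all present.

We answer the question in the market model of \cite{nr}, for all $\alpha>1$ and for nondeterministic Gaussian prices with negative or long memory. For utilities of power or logarithmic type, finite on the real line and with at most polynomial loss penalty, the optimal certainty equivalent has the order
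$$
\frac{T^{\beta}}{(\log T)^{\nu}},\qquad \nu=\frac{H\alpha}{2(\alpha-1+H)}.
$$
So the risk-neutral rate is out of reach for all these investors, and the order of the correction does not depend on their risk aversion. The correction comes from rare price moves that are too fast for an illiquid position to be unwound. The proof determines, up to constants and over a polynomial range of the logarithm of the loss weight, the trade-off between expected gains and expected losses.

Exponential utility behaves differently: its certainty equivalent grows linearly. For $\alpha=2$ we solve this problem exactly, for every centred stationary Gaussian sequence of increments with a log-integrable spectral density. The long-run growth rate is expressed by two integrals of that density.

Section \ref{secMod} describes the market, Section \ref{secRes} states the results and Section \ref{secPr} proves them.

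\section{Market model}\label{secMod}

We use the model of \cite{nr}. Let $Z_t$, $t\in\mathbb{Z}$, be a centred stationary Gaussian process and let $\F_t:=\sigma(Z_s,\ s\le t)$. The risky asset has price $S_0=0$, $S_t=Z_1+\dots+Z_t$, and the interest rate is zero.

A strategy is a real-valued adapted process $\phi=(\phi_t)_{t=0}^T$, where $\phi_t$ is the number of shares bought at time $t$. The position before this trade is $\Phi_t:=\sum_{s<t}\phi_s$. We write $\G(T)$ for the set of strategies with $\Phi_{T+1}=0$. Fix $\alpha>1$ and $\lambda>0$. Starting from nothing, $\phi\in\G(T)$ produces the terminal cash
$$
X_T(\phi):=-\sum_{t=0}^T\phi_tS_t-\lambda\sum_{t=0}^T|\phi_t|^{\alpha}.
$$

For a concave, strictly increasing $U:\mathbb{R}\to\mathbb{R}$, the \emph{optimal certainty equivalent} is
$$
u_U(T):=U^{-1}\Big(\sup_{\phi\in\G(T)}E[U(X_T(\phi))]\Big).
$$
It is finite by \eqref{young} below. For $U(x)=-e^{-\gamma x}$, $\gamma>0$, we denote it by $u_{\gamma}(T)$.

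We also need a criterion related to the gain--loss ratio of \cite{bl}. With $x_{\pm}:=\max\{\pm x,0\}$, set
$$
g(T,K):=\sup_{\phi\in\G(T)}\Big(E[X_T(\phi)_+]-e^{K}E[X_T(\phi)_-]\Big).
$$
This is the value for an investor to whom losses weigh $e^K$ times more than gains.

\section{Asymptotically optimal investment under risk aversion}\label{secRes}

Throughout, $Z$ has an even spectral density $f$, normalized by
$$
r(t):=\cov(Z_0,Z_t)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{it\omega}f(\omega)\,d\omega .
$$

\begin{assumption}\label{ass}
The function $\log f$ is integrable. There are $H\in(0,1)\setminus\{1/2\}$, $J_1,J_2>0$ and $\omega_0\in(0,\pi]$ such that
\begin{equation}\label{spec}
f(\omega)\le J_2|\omega|^{1-2H}\ \text{ for }0<|\omega|\le\pi,\qquad
f(\omega)\ge J_1|\omega|^{1-2H}\ \text{ for }0<|\omega|\le\omega_0 .
\end{equation}
\end{assumption}

\begin{remark}
The increments of FBM satisfy Assumption \ref{ass} for every $H\ne1/2$. In \cite{nr} it is assumed that $\sum_{t\in\mathbb{Z}} r(t)=0$ and that $-r(t)$ eventually lies between two positive multiples of $t^{2H-2}$, with $H<1/2$. Then $f(\omega)=-2\sum_{t\ge1}r(t)(1-\cos t\omega)$, which gives \eqref{spec}. Integrability of $\log f$ only excludes the deterministic case, where all future prices are $\F_0$-measurable and the investor faces no risk.
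\end{remark}

\begin{assumption}\label{assU}
The function $U:\mathbb{R}\to\mathbb{R}$ is concave, differentiable and strictly increasing. There are $0<a_1\le a_2$ and $x_0>0$ such that
$$
(y/x)^{a_1}\le U'(x)/U'(y)\le (y/x)^{a_2}\quad\text{for }y\ge x\ge x_0,
$$
and $U'(-x)=O(x^{a_2})$ as $x\to\infty$.
\end{assumption}

For smooth $U$, the displayed condition says that relative risk aversion stays in $[a_1,a_2]$ at large wealth. One may take $\log x$, or $x^{1-a}/(1-a)$ with $0<a\neq1$, for $x\ge1$, and continue it to the left as a differentiable concave function of polynomial growth.

Define
$$
q:=\frac{\alpha}{\alpha-1},\qquad \beta:=1+Hq,\qquad
\nu:=\frac{\beta-1}{2(\beta-H)}=\frac{H\alpha}{2(\alpha-1+H)}.
$$
We write $x\asymp y$ if $x/y$ lies between two positive constants. These may depend on $f,\alpha,\lambda$, and on $U$ when a utility is fixed. Here is the main result.

\begin{theorem}\label{thU}
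Under Assumptions \ref{ass} and \ref{assU}, for all large $T$,
$$
u_U(T)\asymp\frac{T^{\beta}}{(\log T)^{\nu}}.
$$
This order is attained by the strategy of Proposition \ref{lower}, which uses only prices observed from time $0$ on.
\end{theorem}

Behind it lies an estimate that involves no utility function. For bounded $K$ it reduces to the rate of \cite{gnr,nr}.

\begin{theorem}\label{thG}
Under Assumption \ref{ass}, for all large $T$ and uniformly in $1\le K\le T^{1/(2q)}$,
$$
g(T,K)\asymp T^{\beta}K^{-\nu}.
$$
\end{theorem}

\begin{remark}
The exponent $\nu$ can be explained as follows. Trading on the time scale $\tau=T/N$ requires positions of size $\tau^{\beta-H}$ and earns about $N\tau^{\beta}$. A price move of size $N\tau^H$ wipes out these earnings. So does the cost of unwinding the position in much less than $\ell=\tau N^{1-q}$ steps. The investor therefore cannot escape a move of that size which takes only $\ell$ steps. Such a move has probability about $\exp(-cN^{2(\beta-H)})$. Equating this with $e^{-K}$ gives earnings of order $T^\beta K^{-\nu}$, and Assumption \ref{assU} corresponds to $K\asymp\log T$. We do not identify the constants in Theorems \ref{thU} and \ref{thG}.
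\end{remark}

We turn to constant absolute risk aversion.

\begin{theorem}\label{thE}
Under Assumption \ref{ass}, for all large $T$ and uniformly in $0<\gamma\le1$,
$$
u_{\gamma}(T)\asymp T\min\{T,\gamma^{-1/\beta}\}^{\beta-1}.
$$
For each fixed $\gamma>0$ we have $u_\gamma(T)\asymp T$.
\end{theorem}

For $\alpha=2$ there is an exact solution. Put $\kappa:=\gamma/(2\lambda)$ and $\Delta(\omega):=|1-e^{i\omega}|^2$. Let $\Sigma_n$ be the conditional covariance matrix of $(S_1,\dots,S_n)$ given $\F_0$, which is deterministic. With $\one:=(1,\dots,1)^{\top}$, set
$$
w^{(n)}:=(I+\kappa\Sigma_n)^{-1}\one,\qquad b_n:=\one^{\top}w^{(n)},\qquad b_0:=0 .
$$
Let $\Gamma_T$ be the $T\times T$ Toeplitz matrix with symbol $\kappa f+\Delta$. Its entries are $\kappa r(i-j)+2\cdot 1_{\{i=j\}}-1_{\{|i-j|=1\}}$.

\begin{theorem}\label{thX}
Let $\alpha=2$, $\gamma>0$ and let $\log f$ be integrable. The bounds \eqref{spec} are not required in (i) and (ii).
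\begin{enumerate}
\item[(i)] For each $T\geq1$, the unique optimal strategy for $U(x)=-e^{-\gamma x}$ is
\begin{equation}\label{opt}
\phi_t=\frac{1}{1+b_{T-t}}\Big(\frac1{2\lambda}\sum_{j=1}^{T-t}w^{(T-t)}_jE[S_{t+j}-S_t\mid\F_t]-\Phi_t\Big),
\end{equation}
and
\begin{equation}\label{val}
2\gamma\,u_\gamma(T)=\log\det\Gamma_T-\sum_{n=1}^T\log(1+1/b_n).
\end{equation}
\item[(ii)] We have
$$
\lim_{T\to\infty}\frac{u_\gamma(T)}{T}=\frac{A-\log(1+1/B)}{2\gamma},
$$
where
$$
A:=\frac1{2\pi}\int_{-\pi}^{\pi}\log\Big(1+\frac{\kappa f}{\Delta}\Big)d\omega,\qquad
B:=\frac1{2\pi}\int_{-\pi}^{\pi}\frac1{\Delta}\log\Big(1+\frac{\Delta}{\kappa f}\Big)d\omega\in(0,\infty].
$$
\item[(iii)] If Assumption \ref{ass} holds and $f(\omega)\sim J|\omega|^{1-2H}$ as $\omega\to0$, then, with $\beta=1+2H$,
$$
\lim_{T\to\infty}\frac{u_\gamma(T)}{T}\sim\frac1{2\gamma}\Big(\frac{\gamma J}{2\lambda}\Big)^{1/\beta}\,\frac{\cos^2(\pi/\beta)}{\sin(\pi/\beta)}\qquad\text{as }\gamma\downarrow0 .
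$$
\end{enumerate}
\end{theorem}

\section{Proofs}\label{secPr}

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $f,\alpha,\lambda$, and also on $U$ in the proof of Theorem \ref{thU}. Assumption \ref{ass} is in force up to and including the proof of Theorem \ref{thE}. We often use the identities
$$
\beta-H-1=H(q-1),\qquad(\beta-H-1)\alpha=\beta-1,\qquad(q-1)(\alpha-1)=1 .
$$

The following classical facts are used without proof. Below, $\mathcal{H}^2$ is the Hardy space of power series with real, square-summable coefficients, and $\|\cdot\|$ is its norm.

\begin{enumerate}
\item[(F1)] (\v{S}id\'ak's inequality, see \cite{ls}.) A centred Gaussian vector $\xi$ satisfies $P(|\xi_i|\le x_i\text{ for all }i)\ge\prod_iP(|\xi_i|\le x_i)$.
\item[(F2)] (The shift inequality, see \cite{ls}.) If $\xi$ is a standard Gaussian vector and $D$ is a symmetric Borel set, then $P(\xi-x\in D)\ge e^{-|x|^2/2}P(\xi\in D)$ for all $x$.
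\item[(F3)] (The Maurey--Pisier inequality \cite{pisier}.) If $\xi$ is a centred Gaussian vector whose covariance matrix has norm at most $\varrho$, and $F$ is smooth with $F(\xi)$ integrable, then for real $s$,
$$
Ee^{s(F(\xi)-EF(\xi))}\le E\exp\big(\tfrac{\pi^2}{8}s^2\varrho|\nabla F(\xi)|^2\big).
$$
\item[(F4)] (Wold and Szeg\H{o}, see \cite{gs}.) As $\log f$ is integrable, $Z_t=\sum_{j\ge0}\psi_j\varepsilon_{t-j}$. Here the $\varepsilon_t$ are independent standard Gaussian variables generating the same filtration as $Z$, and $\psi(z)=\sum\psi_jz^j$ is outer with $|\psi(e^{i\omega})|^2=f(\omega)$. Also, $T^{-1}\log\det\Gamma_T\to\frac1{2\pi}\int_{-\pi}^\pi\log(\kappa f+\Delta)\,d\omega$.
\item[(F5)] (Smirnov's theorem, see \cite{duren}.) If the quotient of an $\mathcal{H}^2$ function by an outer function with real coefficients has square-integrable boundary values, then it belongs to $\mathcal{H}^2$.
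\end{enumerate}

\subsection{General bounds for prices and wealth}

For $t\ge1$,
\begin{equation}\label{var}
v(t):=\var(S_t)=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\frac{\sin^2(t\omega/2)}{\sin^2(\omega/2)}\,d\omega\asymp t^{2H}.
\end{equation}
This follows from \eqref{spec}, since the kernel is at most $\min\{t,\pi/|\omega|\}^2$ everywhere and at least $(2t/\pi)^2$ for $|\omega|\le\omega_0/t$. The next estimates are standard, see \cite{ls}. We include the short argument.

\begin{lemma}\label{gauss}
Let $(Y_t)_{t=0}^n$ be centred Gaussian with $Y_0=0$ and $\var(Y_t-Y_s)\le v(|t-s|)$. For $x\ge0$ and real $1\le m\le n$,
$$
P\big(\max_t|Y_t|>xn^H\big)\le Ce^{-cx^2},\qquad
P\big(\max_t|Y_t|\le Cm^H\big)\ge e^{-Cn/m}.
$$
\end{lemma}

\begin{proof}
Call $Y_{j2^k}-Y_{(j-1)2^k}$, $1\le j\le n2^{-k}$, the increments of level $k$. Their standard deviations are at most $C2^{kH}$. Each $Y_t$ is a sum of such increments, with at most one from each level.

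If $\max|Y_t|>xn^H$, then for some $k$ an increment of level $k$ exceeds $cxn^H(2^k/n)^{H/2}$ in modulus. For $x\ge1$ this has probability at most
$$
\sum_{2^k\le n}2n2^{-k}\exp\big(-cx^2(n2^{-k})^H\big)\le Ce^{-cx^2}.
$$
This proves the first bound.

Now put $x_k:=2^k/m$, and require all increments of level $k$ to have modulus at most $m^H\min\{x_k,1/x_k\}^{H/2}$. This forces $\max|Y_t|\le Cm^H$. A single requirement of level $k$ has probability at least $e^{-p_k}$, where $p_k=C\exp(-cx_k^{-H})$ if $x_k\le1$ and $p_k=C(1+\log x_k)$ otherwise. Since $\sum_kn2^{-k}p_k=(n/m)\sum_kp_k/x_k\le Cn/m$, the second bound follows from (F1).
\end{proof}

For an integer $1\le m\le T$, let
$$
\osc(m):=\max\{|S_t-S_s|:\ 0\le s\le t\le T,\ t-s\le m\}.
$$
Applying Lemma \ref{gauss} on the intervals $[jm,(j+2)m]$ gives, for $p\geq1$,
\begin{equation}\label{osc}
P(\osc(m)>xm^H)\le C\frac Tme^{-cx^2},\qquad E[\osc(m)^p]\le C_p\frac Tm\,m^{Hp}.
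\end{equation}
As in \cite{gnr,nr}, Young's inequality $xy-\lambda|x|^\alpha\le C|y|^q$ shows that every $\phi\in\G(T)$ satisfies
\begin{equation}\label{young}
X_T(\phi)\le C\sum_{t=1}^T|S_t|^q,\qquad\text{and hence}\qquad\|X_T(\phi)_+\|_{L^p}\le C_pT^{\beta}.
\end{equation}

\subsection{Key estimates}

The first lemma provides a strategy on any time scale $\tau$ whose profit is exponentially reliable. It is contrarian for $H<1/2$ and follows trends for $H>1/2$. Its holding period is selected by a variance ratio, the statistic of \cite{lm}.

\begin{lemma}\label{block}
There are $c_0>0$ and $C_0\ge1$ with the following property. For every real $\tau\ge1$ and integer $n\ge C_0\tau$ there is $\phi\in\G(n)$, with $\phi_0=0$ and $\phi_t$ a function of $S_0,\dots,S_t$, such that
$$
|\phi_t|\le C\tau^{\beta-H-1},\qquad|\Phi_t|\le C\tau^{\beta-H},
$$
and
\begin{equation}\label{laplace}
Ee^{-\gamma X_n(\phi)}\le\exp(-2c_0\gamma n\tau^{\beta-1})\qquad\text{for }0<\gamma\le\tau^{-\beta}.
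\end{equation}
In particular, $P(X_n(\phi)<c_0n\tau^{\beta-1})\le e^{-c_0n/\tau}$.
\end{lemma}

\begin{proof}
Let $\varsigma:=\sgn(2H-1)$. By \eqref{var} there is an integer $L$ such that $\big(v(2^Lt)/(2^Lv(t))\big)^{\varsigma}\ge2$ for all $t\geq 1$. Writing this ratio as a product, we find $m=2^j\lceil\tau\rceil$, $0\le j<L$, with $\big(v(2m)/(2v(m))\big)^{\varsigma}\ge2^{1/L}$. Thus $\tau\le m\le2^L\tau$ and
$$
\varsigma\cov(S_m,S_{2m}-S_m)=\varsigma\big(v(2m)/2-v(m)\big)\ge cm^{2H}.
$$
For an integer $M\ge2$ and $t\ge Mm$, put
$$
\xi_t:=m^{-H}\Big(S_t-S_{t-m}-\frac{S_t-S_{t-Mm}}M\Big),\qquad
\zeta_t:=m^{-H}\Big(S_{t+m}-S_t-\frac{S_{t+Mm}-S_t}M\Big).
$$
The terms divided by $M$ contribute a standard deviation of at most $CM^{H-1}$. So we can fix $M$, independently of $\tau$, such that $\varsigma\cov(\xi_t,\zeta_t)\ge c$. The variances of $\xi_t$ and $\zeta_t$ are at most $C$. Gaussian integration by parts then gives
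\begin{equation}\label{stein}
E[\varsigma\tanh(\xi_t)\zeta_t]=\varsigma\cov(\xi_t,\zeta_t)\,E[\tanh'(\xi_t)]\ge c .
\end{equation}

Take $C_0:=2^{L+2}M$, so that $\mathcal{I}:=\{Mm,\dots,n-Mm\}$ has between $n/2$ and $n$ elements. Let $h_t:=\varsigma\tanh(\xi_t)$ for $t\in\mathcal{I}$, and $h_t:=0$ otherwise. With $\delta\in(0,1)$ to be chosen, define
$$
\phi_t:=\delta m^{\beta-H-1}\Big(\big(1-\tfrac1M\big)h_t-h_{t-m}+\tfrac1Mh_{t-Mm}\Big).
$$
Each $t\in\mathcal{I}$ opens a position that is closed at time $t+Mm\le n$. Hence $\phi\in\G(n)$, $|\phi_t|\le2\delta m^{\beta-H-1}$ and $|\Phi_t|\le\delta Mm^{\beta-H}$. Moreover,
\begin{equation}\label{XF}
X_n(\phi)\ge\delta m^{\beta-1}\big(F-\lambda2^{\alpha}\delta^{\alpha-1}n\big),\qquad F:=\sum_{t\in\mathcal{I}}h_t\zeta_t ,
\end{equation}
and $EF\ge c_1n$ for some $c_1>0$, by \eqref{stein}.

Both $(\xi_t)$ and $(\zeta_t)$ have spectral density $m^{-2H}|D|^2f$, where
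$$
D(\omega)=\sum_{j=0}^{m-1}e^{ij\omega}-\frac1M\sum_{j=0}^{Mm-1}e^{ij\omega}.
$$
Since $D(0)=0$, we have $|D(\omega)|\le C\min\{m^2|\omega|,1/|\omega|\}$. By \eqref{spec}, this spectral density is at most $Cm$. So the covariance matrix of $(\xi_t,\zeta_t)_{t\in\mathcal{I}}$ has norm at most $Cm$, and its trace is at most $Cn$.

As a function of this vector, $F$ satisfies $|\nabla F|^2\le n+\sum_{t\in\mathcal{I}}\zeta_t^2$. Diagonalizing the covariance matrix of $(\zeta_t)$ shows that $E\exp(x\sum\zeta_t^2)\le e^{Cxn}$ for $0\le x\le c/m$. By (F3),
$$
Ee^{-s(F-EF)}\le e^{Cs^2mn}\qquad\text{for }0\le s\le c/m .
$$
Take $s:=\gamma\delta m^{\beta-1}$, so that $sm\le2^{L\beta}\delta$. For a small enough constant $\delta$, \eqref{XF} gives
$$
\log Ee^{-\gamma X_n(\phi)}\le sn\big(-c_1+\lambda2^\alpha\delta^{\alpha-1}+Csm\big)\le-c_1sn/2 .
$$
This is \eqref{laplace} with $c_0=c_1\delta/4$. The last assertion is Markov's inequality with $\gamma=\tau^{-\beta}$.
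\end{proof}

The second lemma bounds from below the conditional probability that the price moves by $d$ within $\ell$ steps and then stays near its new level. It is a quantitative form of the conditional full support property of \cite{grs}.

\begin{lemma}\label{crash}
Let $0\le t<T$, let $\ell,m$ be integers in $[T^{2/3},T]$, and let $\rho\ge m^H$, $d\in\mathbb{R}$. Almost surely on $\{E[\osc(m)\mid\F_t]\le\rho\}$,
$$
P\Big(\sum_{s=t+1}^T|S_s-S_t-d|^q\le C(\ell|d|^q+T\rho^q)\ \Big|\ \F_t\Big)
\ge\exp\Big(-C\frac{d^2}{\ell^{2H}}-C\frac{T^2\rho^2}{m^{2+2H}}\Big).
$$
\end{lemma}

\begin{proof}
For $s\ge t$, put $Y_s:=S_s-E[S_s\mid\F_t]$ and $\mu_s:=E[S_{s\wedge T}-S_t\mid\F_t]$. By (F4), $Y_{t+1+j}$ is the coefficient of $z^j$ in
\begin{equation}\label{wold}
\frac{\psi(z)}{1-z}\sum_{i\ge0}\varepsilon_{t+1+i}z^i .
\end{equation}
So $Y$ is independent of $\F_t$, and $(Y_{t+j})_{j=0}^T$ satisfies the hypotheses of Lemma \ref{gauss}. We condition on $\F_t$ and treat $\mu$ as deterministic. On the event in the statement, $|\mu_s-\mu_{s'}|\le\rho$ whenever $|s-s'|\le m$.

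Let $\tilde\mu$ be the linear interpolation of $\mu$ at the nodes $t+jm$, $j\ge0$. Then $|\mu_s-\tilde\mu_s|\le\rho$. We shall steer $Y$ along
$$
y_s:=d\min\{1,(s-t)/\ell\}-\tilde\mu_s .
$$
Let $h(z):=\sum_{j\ge0}(y_{t+j+1}-y_{t+j})z^j$, a polynomial. Call a multiple of $z^i(1+z+\dots+z^{n-1})/n$ a ramp of length $n$, and the modulus of the multiplier its height. Then $h$ is the sum of one ramp of length $\ell$ and height $|d|$, and of at most $2T/m$ non-overlapping ramps of length $m$ and height at most $\rho$.

A ramp of length $n$ and height $1$ has modulus at most $\min\{1,\pi/(n|\omega|)\}$ at $e^{i\omega}$. Since $0<H<1$, the integral of its squared modulus against $|\omega|^{2H-1}$ is at most $Cn^{-2H}$. The triangle inequality gives
\begin{equation}\label{hnorm}
\Big(\int_{-\pi}^{\pi}|h(e^{i\omega})|^2|\omega|^{2H-1}d\omega\Big)^{1/2}\le C\Big(\frac{|d|}{\ell^H}+\frac{T\rho}{m^{1+H}}\Big),
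\qquad\|h\|\le\frac{|d|}{\sqrt\ell}+\frac{\sqrt{2T}\rho}{m}.
\end{equation}

The density $f$ may be small away from the origin, so we cannot simply divide $h$ by $\psi$. Introduce the outer function
$$
\vartheta(z):=\exp\Big(\frac1{4\pi}\int_{-\pi}^{\pi}\frac{e^{i\omega}+z}{e^{i\omega}-z}\log\min\Big\{1,\frac{f(\omega)}{J_1|\omega|^{1-2H}}\Big\}\,d\omega\Big).
$$
The logarithm is integrable, even, nonpositive, and zero for $|\omega|\le\omega_0$. Hence $\vartheta$ has real coefficients, $|\vartheta|\le1$ in the disc, and $\vartheta$ is holomorphic near $z=1$. Also $\vartheta(1)=1$, because the kernel is odd in $\omega$ at $z=1$. It follows that $(\vartheta-1)/(1-z)$ is bounded in the disc.

On the circle, $|\vartheta|^2/f\le|\omega|^{2H-1}/J_1$. By (F5) and \eqref{hnorm}, the function $x(z)=\sum x_iz^i:=\vartheta h/\psi$ belongs to $\mathcal{H}^2$, and
$$
\|x\|^2\le Cd^2\ell^{-2H}+CT^2\rho^2m^{-2-2H}.
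$$
By \eqref{wold}, adding $x_i$ to $\varepsilon_{t+1+i}$ for all $i$ adds to $Y_{t+1+j}$ the coefficient of $z^j$ in
$$
\frac{\vartheta h}{1-z}=\frac h{1-z}+\frac{\vartheta-1}{1-z}\,h .
$$
This coefficient differs from $y_{t+1+j}$ by at most $C\|h\|$. By (F2) and Lemma \ref{gauss}, with conditional probability at least $\exp(-\|x\|^2/2-CT/m)$ we have $|Y_s-y_s|\le Cm^H+C\|h\|$ for all $t<s\le T$. Since $\rho\ge m^H$, this probability is at least the one claimed.

Finally, $S_s-S_t=\mu_s+Y_s$ and $m\ge\sqrt T$. On the event just described we therefore have
$$
\big|S_s-S_t-d\min\{1,(s-t)/\ell\}\big|\le C\big(\rho+|d|\ell^{-1/2}\big),\qquad t<s\le T .
$$
So the sum in the statement is at most $C(\ell|d|^q+T\rho^q+T\ell^{-q/2}|d|^q)$. It remains to note that $T\ell^{-q/2}\le T\ell^{-1/2}\le\ell$.
\end{proof}

\subsection{Gains against losses}

In the next two propositions $K_0\le K\le T^{1/(2q)}$, where $K_0$ is a sufficiently large constant. We write
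\begin{equation}\label{N}
N:=K^{1/(2(\beta-H))}\le\sqrt K,\qquad y_*:=T^{\beta}K^{-\nu}=N(T/N)^{\beta}.
\end{equation}

\begin{proposition}\label{upper}
Every $\phi\in\G(T)$ satisfies $E[X_T(\phi)_+]\le Cy_*+e^KE[X_T(\phi)_-]$.
\end{proposition}

\begin{proof}
Write $X:=X_T(\phi)$. Fix an integer $\tau\in[T/N,T]$ and put $y:=N\tau^{\beta}$. The main task is to prove
\begin{equation}\label{tail}
P(X>y)\le e^{K/2}P(X\le-y)+C\Big(\frac T{N\tau}\Big)^{\beta+1}+CN^{-\beta}.
\end{equation}

\emph{Step 1: crashes are likely enough.} Let $\delta:=H(q-1)/4$, so that $K=N^{2+8\delta}$. With a constant $\eta\in(0,1)$ to be chosen, set
$$
\ell:=\lceil\tau N^{1-q}\rceil,\qquad m:=\lceil TN^{-1-\delta}\rceil,\qquad\rho:=(T/N)^H,\qquad|d|:=\eta N\tau^H .
$$
The numbers being rounded are at least $TN^{-q}\ge T^{3/4}$, and $m^H\le\rho$ for large $K_0$. We have
$$
\frac{d^2}{\ell^{2H}}\le\eta^2K,\qquad\frac{T^2\rho^2}{m^{2+2H}}\le N^{2+4\delta}=KN^{-4\delta},\qquad\ell|d|^q+T\rho^q\le3y .
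$$
Fix $\eta$ small and take $K_0$ large. Then Lemma \ref{crash} shows, for each $t<T$ and either sign of $d$, that
\begin{equation}\label{crash2}
P\Big(\sum_{s=t+1}^T|S_s-S_t-d|^q\le Cy\ \Big|\ \F_t\Big)\ge e^{-K/2}
\quad\text{on }G_t:=\{E[\osc(m)\mid\F_t]\le\rho\}.
\end{equation}
Let $G:=\bigcap_{0\le t<T}G_t$. Doob's maximal inequality and \eqref{osc}, with a large fixed $p$, give
\begin{equation}\label{Gc}
P(G^c)\le\rho^{-p}E[\osc(m)^p]\le C_pN^{1+\delta-\delta Hp}\le CN^{-\beta}.
\end{equation}

\emph{Step 2: a crash ruins a large position.} Let
$$
W_t:=\sum_{s=0}^t\big(\phi_s(S_t-S_s)-\lambda|\phi_s|^{\alpha}\big)
$$
be the marked-to-market wealth, so that $W_T=X$. Since $\sum_{s>t}\phi_s=-\Phi_{t+1}$, Young's inequality gives
\begin{align*}
X&=W_t+\Phi_{t+1}d+\sum_{s>t}\big(-\phi_s(S_s-S_t-d)-\lambda|\phi_s|^\alpha\big)\\
&\le W_t+\Phi_{t+1}d+C\sum_{s>t}|S_s-S_t-d|^q .
\end{align*}
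Suppose that $W_t\le y$, that $|\Phi_{t+1}|>\Lambda\tau^{\beta-H}$, that $d$ and $\Phi_{t+1}$ have opposite signs, and that the event in \eqref{crash2} occurs. Then $X\le(1-\Lambda\eta+C)y$. Fix the constant $\Lambda$ so large that this implies $X\le-y$.

Let $\sigma$ be the first $t$ with $|\Phi_{t+1}|>\Lambda\tau^{\beta-H}$, and put $\sigma:=T$ if there is none. It is a stopping time, as $\Phi_{t+1}$ is $\F_t$-measurable. Apply \eqref{crash2} on the events $\{\sigma=t,\ W_t\le y\}\cap G_t\in\F_t$, each split according to the sign of $\Phi_{t+1}$. Summing over $t<T$, we obtain
\begin{equation}\label{ruin}
P(X\le-y)\ge e^{-K/2}P\big(\{\sigma<T,\ W_\sigma\le y\}\cap G\big).
\end{equation}

\emph{Step 3: small positions earn little.} Put $\bar S_s:=S_{\tau\lfloor s/\tau\rfloor}$ for $s<\sigma$, and $\bar S_\sigma:=S_\sigma$. Summation by parts gives, path by path,
$$
W_\sigma=\sum_{s=1}^{\sigma}\Phi_s(\bar S_s-\bar S_{s-1})+\sum_{s=0}^{\sigma}\big(\phi_s(\bar S_s-S_s)-\lambda|\phi_s|^\alpha\big).
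$$
Here $|\Phi_s|\le\Lambda\tau^{\beta-H}$ for $s\le\sigma$. With $O_j:=\max_{0\le i\le\tau}|S_{j\tau+i}-S_{j\tau}|$, it follows that
$$
W_\sigma\le\Xi:=\sum_{0\le j\le T/\tau}\big(\Lambda\tau^{\beta-H}O_j+C\tau O_j^q\big).
$$
Lemma \ref{gauss} yields $\|\Xi\|_{L^{\beta+1}}\le CT\tau^{\beta-1}$, so $P(\Xi>y)\le C(T/(N\tau))^{\beta+1}$. On $\{X>y\ge\Xi\}$ we have $W_\sigma\le y<W_T$, and therefore $\sigma<T$. Together with \eqref{Gc} and \eqref{ruin}, this proves \eqref{tail}.

\emph{Step 4: integration.} Let $\tau_j:=2^j\lceil T/N\rceil$ and $y_j:=N\tau_j^\beta$. Let $j_*$ be the last index with $\tau_{j_*}\le T$. Then
$$
E[X_+]\le y_0+\sum_{j=0}^{j_*}y_{j+1}P(X>y_j)+E[(X-y_{j_*+1})_+].
$$
We have $y_0\le Cy_*$. As $y_{j_*+1}\ge NT^\beta$, \eqref{young} bounds the last term by $E[X_+^\beta]/y_{j_*+1}^{\beta-1}\le Cy_*$. In the sum we insert \eqref{tail}. The sequence $y_j$ is geometric, so the three terms of \eqref{tail} contribute at most
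$$
Ce^{K/2}E[X_-],\qquad Cy_0\sum_{j\geq0}2^{-j},\qquad CNT^\beta N^{-\beta}=Cy_*,
$$
respectively. Since $Ce^{K/2}\le e^K$ for large $K_0$, the proof is complete.
\end{proof}

The matching strategy increases its exposure as its cash reserve grows, and it exits when prices move too far. In this it follows the idea of portfolio insurance \cite{bp}. The particular feature here is that the exit takes time.

\begin{proposition}\label{lower}
There is $\phi\in\G(T)$, with $\phi_t$ a function of $S_0,\dots,S_t$, such that $X:=X_T(\phi)$ satisfies
\begin{equation}\label{three}
P(X<c_2y_*)\le e^{-cN^{1/4}}\le\tfrac12,\qquad P(X<T^\beta K^{-2\beta})\le e^{-4K},\qquad\|X\|_{L^p}\le C_pT^\beta
\end{equation}
for all $p\geq1$, where $c_2>0$ is a constant.
\end{proposition}

\begin{proof}
\emph{Step 1: construction.} Let $\Lambda\ge1$ be a constant, to be fixed in Step 3 before $K_0$ is chosen. Put
$$
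k:=\lceil N^{1/4}\rceil,\qquad R:=\lceil\Lambda N^{3/4}\rceil,\qquad\tau_j:=2^j\lceil T/K^2\rceil,\qquad\ell_j:=\lceil\tau_jN^{1-q}\rceil .
$$
Then $\Lambda N\le Rk\le4\Lambda N$ and $\tau_jN^{1-q}\ge TK^{-2q}\ge1$. Let $j_*$ be the last index with $Rk\tau_{j_*}\le T/8$. For large $K_0$ it exists, and it satisfies $2^{j_*}\le K^2$ and $\tau_{j_*}\ge T/(64\Lambda N)$.

A \emph{round} of length $n$ and scale $\tau$, starting at time $t_0$, applies the strategy of Lemma \ref{block} to the prices $S_{t_0+t}-S_{t_0}$, $0\le t\le n$. It \emph{succeeds} if it is completed with a profit of at least $c_0n\tau^{\beta-1}$. The following rounds are scheduled one after another:
\begin{itemize}
\item an opening round of length $\lfloor T/2\rfloor\geq K^2\tau_0/6$ and scale $\tau_0$;
\item for $j=0,\dots,j_*$ in turn, $R$ regular rounds of length $k\tau_j$ and scale $\tau_j$.
\end{itemize}
Lemma \ref{block} applies to all of them when $K_0$ is large, and the schedule ends by time $3T/4$. There are two stopping rules.
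\begin{itemize}
\item If a round is completed without success, trading stops for good.
\item In a regular round of scale $\tau_j$ starting at $t_0$, an \emph{alarm} occurs at the first $t$ with $|S_t-S_{t_0}|>N^{3/4}\tau_j^H$. All scheduled trades from time $t$ on are then cancelled, and the position $\Phi_t$ is closed by equal trades at times $t,\dots,t+\ell_j-1$.
\end{itemize}
Since $\ell_j\le\tau_j\le T/8$, this defines a strategy in $\G(T)$.

\emph{Step 2: the loss in one regular round.} By \eqref{osc} and $T/\ell_j\le K^{2q}$, there is a constant $C'$, independent of $\Lambda$, such that
$$
\Omega_0:=\{\osc(\ell_j)\le C'\sqrt K\,\ell_j^H\text{ for all }j\le j_*\}
$$
satisfies $P(\Omega_0^c)\le e^{-4K}/2$ for large $K_0$. As $\sqrt K=N^{1+H(q-1)}$, on $\Omega_0$ we have $\osc(\ell_j)\le2C'N\tau_j^H$.

Consider on $\Omega_0$ a regular round with $\tau=\tau_j$ and $\ell=\ell_j$, including the closing trades if there is an alarm. Its trades sum to zero, so we may measure prices from $S_{t_0}$.

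At most $k\tau$ scheduled trades are executed. Each has size at most $C\tau^{\beta-H-1}$ and takes place at a price within $N^{3/4}\tau^H$ of $S_{t_0}$. With their impact costs, they lose at most $Ck(N^{3/4}+1)\tau^\beta\le CN\tau^\beta$.

The closing trades have total size at most $C\tau^{\beta-H}$. They take place at prices within $N^{3/4}\tau^H+\osc(\ell)\le CN\tau^H$ of $S_{t_0}$, as one sees by comparing with the last price before the alarm. Their impact cost is at most
$$
C\tau^{(\beta-H)\alpha}\ell^{1-\alpha}\le CN\tau^\beta .
$$
Thus on $\Omega_0$ the round loses at most $C_1N\tau^\beta$, where $C_1$ does not depend on $\Lambda$.

\emph{Step 3: the reserve covers this loss.} A regular round of scale $\tau_j$ is played only if all earlier rounds have succeeded. If $j=0$, the cash at its start is at least $c_0K^2\tau_0^\beta/6$. If $j\ge1$, it is also at least
$$
Rc_0k\tau_{j-1}^\beta\ge c_0\Lambda2^{-\beta}N\tau_j^\beta .
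$$
Fix $\Lambda$ large, and then $K_0$ large, so that in both cases the cash is at least $2C_1N\tau_j^\beta$.

Only the last round played can make a loss. Hence, if the opening round succeeds and $\Omega_0$ occurs, at most half of the accumulated cash is ever lost, and
$$
X\ge c_0K^2\tau_0^\beta/12\ge T^\beta K^{-2\beta}.
$$
The opening round fails with probability at most $e^{-c_0K^2/6}\le e^{-4K}/2$. This proves the second bound in \eqref{three}.

\emph{Step 4: the remaining bounds.} The schedule is deterministic. By stationarity and Lemmas \ref{gauss} and \ref{block}, the probability that a given regular round is played and does not succeed is at most
$$
e^{-c_0k}+C\exp(-cN^{3/2}k^{-2H})\le Ce^{-cN^{1/4}}.
$$
There are at most $CN\log K$ rounds. So all of them succeed with probability at least $1-e^{-cN^{1/4}}$, and in that case
$$
X\ge Rc_0k\tau_{j_*}^\beta\ge c_2N(T/N)^\beta=c_2y_* .
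$$

Finally, the bounds on the trades in Step 2 and the inequality $N\tau_{j_*}\le T$ show that $\sum|\phi_t|\le CT^{\beta-H}$ and $\sum|\phi_t|^\alpha\le CT^\beta$ on every path. Hence $|X|\le CT^\beta+CT^{\beta-H}\max_{t\le T}|S_t|$, and Lemma \ref{gauss} gives the moment bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thG}]
For $K\ge K_0$, Proposition \ref{upper} gives $g(T,K)\le Cy_*$. The strategy of Proposition \ref{lower} has $E[X_+]\ge c_2y_*/2$. By the Cauchy--Schwarz inequality, it also satisfies
$$
e^KE[X_-]\le CT^\beta e^{-K}\le c_2y_*/4
$$
when $K_0$ is large. So $g(T,K)\geq c_2y_*/4$.

For $1\le K\le K_0$ and $T\ge K_0^{2q}$, monotonicity in $K$ and \eqref{young} give $cT^\beta\le g(T,K_0)\le g(T,K)\le CT^\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thU}]
\emph{Upper bound.} By concavity, for $y>0$ and all real $x$,
$$
U(x)\le U(y)+U'(y)(x_+-y)-U'(0)x_- .
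$$
Take $K:=a_1\log T$ and $y:=Cy_*$, with the constant of Proposition \ref{upper}. For large $T$ we have $y\ge x_0T$, and so $U'(0)/U'(y)\ge(y/x_0)^{a_1}\ge e^K$. For every strategy, therefore,
$$
E[U(X)]-U(y)\le U'(y)\big(E[X_+]-e^KE[X_-]-y\big)\le0 .
$$
Thus $u_U(T)\le y\le CT^\beta(\log T)^{-\nu}$.

\emph{Lower bound.} Now take $K:=\beta(a_2+1)\log T$ and the strategy of Proposition \ref{lower}. Put $y:=c_2y_*/2$ and $z:=T^\beta K^{-2\beta}$, so that $x_0\le z\le y$ for large $T$. Then
\begin{equation}\label{split}
E[U(X)]-U(y)\ge\tfrac12\big(U(2y)-U(y)\big)-e^{-cN^{1/4}}\big(U(y)-U(z)\big)-E\big[(U(z)-U(X))_+\big].
\end{equation}
The first term on the right is at least $yU'(2y)/2\ge2^{-a_2-1}yU'(y)$. Next,
$$
U(y)-U(z)\le yU'(z)\le CK^{2\beta a_2}\,yU'(y),
$$
so the second term is $o(yU'(y))$, since $N$ is a positive power of $K$.

For the third term we use $U'(x)\le C(1+|x|)^{a_2}$, the bounds \eqref{three} and the Cauchy--Schwarz inequality:
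$$
E\big[(U(z)-U(X))_+\big]\le E\big[U'(X)(z-X)1_{\{X<z\}}\big]\le CT^{\beta(a_2+1)}e^{-2K}=CT^{-\beta(a_2+1)}.
$$
This is also $o(yU'(y))$, because $yU'(y)\ge cT^{-\beta a_2}$. Hence \eqref{split} is positive for large $T$, and $u_U(T)\ge y\ge cT^\beta(\log T)^{-\nu}$.
\end{proof}

\subsection{Exponential utility}

\begin{proof}[Proof of Theorem \ref{thE}]
Let $0<\gamma\le1$, $T\ge C_0$ and $\tau:=\min\{T,\gamma^{-1/\beta}\}$. Lemma \ref{block}, with length $T$ and scale $\max\{1,\tau/C_0\}$, gives $u_\gamma(T)\ge cT\tau^{\beta-1}$.

If $\tau=T$, the upper bound follows from Jensen's inequality and \eqref{young}. Otherwise $\gamma=\tau^{-\beta}$. By Lemma \ref{gauss} and \eqref{young}, every strategy satisfies $X_T(\phi)\le CT\tau^{\beta-1}$ with probability at least $e^{-CT/\tau}$. Thus
$$
u_\gamma(T)\le CT\tau^{\beta-1}+\frac{CT}{\gamma\tau}\le CT\tau^{\beta-1}.
$$
For $\gamma>1$ we have $u_1(T)/\gamma\le u_\gamma(T)\le u_1(T)$, by $X_T(\phi/\gamma)\ge X_T(\phi)/\gamma$ and Jensen's inequality. This gives the last assertion.
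\end{proof}

From here on $\alpha=2$, and we assume only that $\log f$ is integrable. The next computation is of the kind used in the Hilbert space treatment of angular derivatives, see \cite{sarason}.

\begin{lemma}\label{bn}
The sequence $b_n$ increases to $B$.
\end{lemma}

\begin{proof}
Let $\Psi(z):=\sqrt\kappa\,\psi(z)/(1-z)$. Let $\Psi_n$ be the $n\times n$ lower triangular Toeplitz matrix of its Taylor coefficients. By \eqref{wold}, $\kappa\Sigma_n=\Psi_n\Psi_n^\top$. So for $x\in\mathbb{R}^n$,
\begin{equation}\label{ls}
x^\top(I+\kappa\Sigma_n)^{-1}x=\min\{|h_1|^2+|h_2|^2:\ h_1+\Psi_nh_2=x\}.
\end{equation}
For a real power series $x$, apply \eqref{ls} to its first $n$ coefficients. By triangularity, the minimum increases with $n$. By weak compactness of balls in $\mathcal{H}^2$, its limit is
$$
\mathcal{N}(x):=\inf\{\|h_1\|^2+\|h_2\|^2:\ h_1,h_2\in\mathcal{H}^2,\ h_1+\Psi h_2=x\}\in[0,\infty].
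$$
With $k_s(z):=1/(1-sz)$, we thus have $b_n\uparrow\mathcal{N}(k_1)$.

The function $s\mapsto\mathcal{N}(k_s)$ is a supremum of continuous functions, so it is lower semicontinuous on $(0,1]$. Also, $|1-sz|^2\ge s|1-z|^2$ on the circle. Multiplying a decomposition of $k_1$ by $(1-z)/(1-sz)$ therefore gives $\mathcal{N}(k_s)\le\mathcal{N}(k_1)/s$. Hence
\begin{equation}\label{abel}
\mathcal{N}(k_1)=\lim_{s\uparrow1}\mathcal{N}(k_s).
\end{equation}

Let $\theta$ be the outer function with $\theta(0)>0$ and $|\theta|^2=\kappa f/(\kappa f+\Delta)$ on the circle. Then $\tilde\theta:=\theta/\Psi$ is outer, and $|\theta|^2+|\tilde\theta|^2=1$ on the circle. Fix $s\in(0,1)$. The decompositions of $k_s$ are exactly the pairs
$$
(h_1,h_2)=(k_s-\theta h,\ \tilde\theta h),\qquad h\in\mathcal{H}^2 .
$$
Indeed, given a decomposition, $h:=h_2/\tilde\theta$ satisfies $\theta h=k_s-h_1$. Thus $|h|^2=|h_2|^2+|k_s-h_1|^2$ on the circle, and $h\in\mathcal{H}^2$ by (F5).

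Since $k_s$ is the reproducing kernel of $\mathcal{H}^2$ at $s$,
$$
\|k_s-\theta h\|^2+\|\tilde\theta h\|^2=\|k_s\|^2-2\theta(s)h(s)+\|h\|^2=\frac{1-\theta(s)^2}{1-s^2}+\|h-\theta(s)k_s\|^2 .
$$
The Poisson formula for $\log|\theta|$ now yields
$$
\mathcal{N}(k_s)=\frac{1-e^{-(1-s^2)B_s}}{1-s^2},\qquad
B_s:=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\log(1+\Delta/(\kappa f))}{|1-se^{i\omega}|^2}\,d\omega .
$$
By Fatou's lemma and the bound $B_s\le B/s$, we have $B_s\to B$ as $s\uparrow1$. Hence $\mathcal{N}(k_s)\to B$, whether $B$ is finite or not, and \eqref{abel} completes the proof.
\end{proof}

To prove part (i) of Theorem \ref{thX}, we change measure so that the problem has a one-dimensional state. We then apply the usual recursion of exponential-quadratic control \cite{jacobson}. The martingale $M$ below is the risk-averse counterpart of the one in \cite{dg}.

\begin{proof}[Proof of Theorem \ref{thX}]
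(i) Put $Y_t:=S_t+2\lambda\phi_t$ and $V:=\sum_{t=0}^TS_t$. Strategies in $\G(T)$ correspond to adapted processes $Y$ with $\sum_tY_t=V$, and
$$
-\gamma X_T(\phi)=\frac\kappa2\sum_{t=0}^T(Y_t^2-S_t^2).
$$
Let $\Sigma$ be the unconditional covariance matrix of $(S_1,\dots,S_T)$. Define a probability $Q$ by
$$
\frac{dQ}{dP}:=\det(I+\kappa\Sigma)^{1/2}\exp\Big(-\frac\kappa2\sum_tS_t^2\Big).
$$
Then
\begin{equation}\label{tilt}
Ee^{-\gamma X_T(\phi)}=\det(I+\kappa\Sigma)^{-1/2}E_Q\exp\Big(\frac\kappa2\sum_tY_t^2\Big).
\end{equation}

Under $Q$, the process $Z$ is still centred Gaussian. Write $n:=T-t$, and let $\mu_t$ be the vector with entries $E[S_{t+j}\mid\F_t]$, $1\le j\le n$. Under $Q$ and given $\F_t$, the vector $(S_{t+1},\dots,S_T)$ has mean $(I+\kappa\Sigma_n)^{-1}\mu_t$ and covariance $\Sigma_n(I+\kappa\Sigma_n)^{-1}$. Consequently,
$$
M_t:=E_Q[V\mid\F_t]=\sum_{s\le t}S_s+\mu_t^\top w^{(n)},\qquad\kappa\var_Q(V\mid\F_t)=n-b_n .
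$$
So under $Q$ the increment $M_{t+1}-M_t$ is centred Gaussian, independent of $\F_t$, with variance $(1+b_{n-1}-b_n)/\kappa$. Likewise, $M_0$ is centred Gaussian with variance $(b_T-\bar b)/\kappa$, where $\bar b:=\one^\top(I+\kappa\Sigma)^{-1}\one$.

Define
$$
R_t:=M_t-\sum_{s<t}Y_s,\qquad L_t:=\exp\Big(\frac\kappa2\Big(\sum_{s<t}Y_s^2+\frac{R_t^2}{1+b_{T-t}}\Big)\Big).
$$
Since $R_T=Y_T$, the last expectation in \eqref{tilt} is $E_QL_T$. For a centred Gaussian variable $\xi$ with variance $a/\kappa$, and for $b>a$,
$$
E\exp\Big(\frac{\kappa(x+\xi)^2}{2b}\Big)=\sqrt{\frac b{b-a}}\,\exp\Big(\frac{\kappa x^2}{2(b-a)}\Big).
$$
This gives $E_QL_0=\sqrt{(1+b_T)/(1+\bar b)}$. As $R_{t+1}=R_t-Y_t+M_{t+1}-M_t$ and $b_n>0$, it also gives, for $t<T$,
$$
E_Q[L_{t+1}\mid\F_t]=\sqrt{\frac{1+b_{n-1}}{b_n}}\exp\Big(\frac\kappa2\Big(\sum_{s\le t}Y_s^2+\frac{(R_t-Y_t)^2}{b_n}\Big)\Big)\ge\sqrt{\frac{1+b_{n-1}}{b_n}}\,L_t .
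$$
Equality holds if and only if $Y_t=R_t/(1+b_n)$. Since $R_t=S_t+\mu_t^\top w^{(n)}-2\lambda\Phi_t$, this condition is \eqref{opt}. At $t=T$, formula \eqref{opt} reads $\phi_T=-\Phi_T$, so it defines an element of $\G(T)$. This strategy is therefore the unique optimizer, and
$$
\min_\phi Ee^{-\gamma X_T(\phi)}=\big((1+\bar b)\det(I+\kappa\Sigma)\big)^{-1/2}\prod_{n=1}^T(1+1/b_n)^{1/2}.
$$

It remains to identify $(1+\bar b)\det(I+\kappa\Sigma)=\det(I+\one\one^\top+\kappa\Sigma)$. The last matrix is the covariance of $(\sqrt\kappa S_t+\xi_t-\xi_0)_{t=1}^T$, where the $\xi_t$ are independent standard Gaussian variables, independent of $Z$. Taking successive differences is a linear map of determinant one, and it turns this covariance into $\Gamma_T$. This proves \eqref{val}.

(ii) Divide \eqref{val} by $T$, and use (F4), Lemma \ref{bn} and $\int_{-\pi}^{\pi}\log\Delta\,d\omega=0$.

(iii) Put $\delta:=(\kappa J)^{1/\beta}$, and substitute $\omega=\delta x$ on $|\omega|\le\omega_0$. There $\kappa f/\Delta$ lies between two constant multiples of $|x|^{-\beta}$, and it tends to $|x|^{-\beta}$ as $\gamma\downarrow0$. The range $|\omega|>\omega_0$ contributes $O(\kappa)=o(\delta)$ to $A$ and $O(\log(1/\kappa))=o(1/\delta)$ to $B$. We also have
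$$
\frac1\pi\int_0^\infty\log(1+x^{-\beta})\,dx=\frac1\pi\int_0^\infty\frac{\log(1+x^\beta)}{x^2}\,dx=\frac1{\sin(\pi/\beta)}.
$$
Dominated convergence gives $A\sim\delta/\sin(\pi/\beta)$ and $1/B\sim\delta\sin(\pi/\beta)$. The two coefficients differ because $\beta\ne2$, so the claim follows from (ii).
\end{proof}

\begin{remark}
If the investor starts with a deterministic position $\Phi_0\neq0$, replace $V$ by $V-2\lambda\Phi_0$ in the proof of (i). The feedback rule \eqref{opt} is unchanged and remains optimal. It thus solves a discrete-time version of the liquidation problem studied numerically in \cite{gpv}.
\end{remark}

\end{document}
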